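# What Langevin Temperature Curves Can Certify in the Interpolation Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Maurer, Mirzaei and Pontil bound the true error of the Gibbs posterior at inverse temperature $\beta$ by the area $A$ under its training-error curve, and they measure this area with Langevin Monte Carlo. This paper determines how much the measured area $\tilde A$ can certify. If the relative entropies of the samplers to their targets integrate to $D$ over log-temperature, then $A\ln(A/\tilde A)-A+\tilde A\le D$. If the samplers are Langevin diffusions started from the prior and stopped at arbitrary times, then $A\le\sqrt{2\beta\tilde A}$. The main result is a construction showing that both inequalities, and the resulting bounds on the true error, are asymptotically sharp, including their constants. With a Gaussian prior and a smooth bounded loss, Langevin runs at different temperatures can take any training errors and relative entropies strictly allowed by the second law of thermodynamics, and keep them for exponentially long times.

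## 1 Introduction

A learner that can fit random labels cannot be certified by its training error alone. Maurer, Mirzaei and Pontil (2025), cited below as MMP, show that the Gibbs posterior can be certified by its training errors at all higher temperatures. Let $A$ be the area under the mean training error, plotted against inverse temperature from $0$ to $\beta=bn$, where $n$ is the sample size. Up to a confidence term, the true error is at most

$$Q_b(A/n),\qquad\text{where }Q_b(a)=\frac{1-e^{-a}}{1-e^{-b}}. \tag{1}$$

In practice the curve is produced by Langevin Monte Carlo (LMC), and one obtains a measured area $\tilde A$. MMP offer two ways to pass from $\tilde A$ to $A$. The first is a stability estimate, which for $\beta\ge n$ needs samplers within relative entropy $o(1)$ of their targets. The second is the hypothesis that the measured training errors never fall below those of the Gibbs posterior, which they consider plausible for runs started from the prior.

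We determine how far this step can be improved.

- We prove a sharp stability inequality for the area (Theorem 3.1). For $\beta$ of order $n$, it tolerates relative entropies $o(n)$ in place of $o(1)$.
- We prove a converse to the second law of thermodynamics (Theorem 4.3). The behavior of LMC can be prescribed separately on finitely many intervals of temperatures, for all times between $Cn$ and $e^{n/C}$. In particular, the hypothesis above can fail.
- We deduce the optimal bound on the error of the Gibbs posterior in terms of $\tilde A$ when mixing is not assumed (Theorem 5.1). For $\tilde A\ll\beta$, the area in (1) must be replaced by $\sqrt{2\beta\tilde A}$.
- We show that, without mixing, the intermediate temperatures give no improvement on the two-endpoint bound for the relative entropy of the final run to the prior (Theorem 5.2).

The construction rests on the following idea. A weak constant force, acting against the Gaussian prior, displaces one coordinate in proportion to the inverse temperature. That coordinate is a thermometer. Its reading selects a valley, in which a second coordinate converts training error into relative entropy with almost no dissipation. The remaining coordinates can memorize the sample.

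For a numerical example take $\beta=8n$, as in the main experiment of MMP, and $\tilde A=0.05n$. Substituting $\tilde A$ in (1) gives $0.049$. The best valid bound is about $0.58$. There is a problem with this measured area on which LMC has training error below $0.001$, while both LMC and the Gibbs posterior have true error $0.58$. In short:

*Until they mix, Langevin runs started from the prior can do at each temperature whatever the second law allows.*

We first recall the area bound, then prove the upper bounds, state the construction and derive the lower bounds. The appendix contains a table of notation and the analysis of the construction.

### 1.1 Related literature

The area formula is thermodynamic integration (Kirkwood, 1935; Gelman and Meng, 1998), which Ujváry et al. (2023) used to estimate PAC-Bayesian bounds. Brekelmans et al. (2020) express its discretization error through relative entropies between Gibbs measures. Holzmüller and Bach (2023) and Lemma 4.4 of MMP bound the error caused by approximate sampling, and Guo et al. (2025) analyze annealed estimators. Our stability inequality involves no norm of the loss and no isoperimetric constant.

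Harel et al. (2025) use the second law to bound the relative entropy of a Markov process to the prior. Proposition 4.1(i) is their argument. MMP improve it when the process converges. Our results show that the measured curve cannot take the place of convergence.

Exponentially long residence in a well is classical (Freidlin and Wentzell, 2012), and Tzen et al. (2018) relate it to generalization. Hypotheses with independent errors are a standard way to make Occam bounds tight (Langford, 2005). We use both ideas. To our knowledge, the simultaneous control of runs at different temperatures and the resulting optimal bounds are new.

## 2 The PAC-Bayesian area bound

The sample is $\mathbf x\sim\mu^n$, the prior on the hypothesis space $\mathcal H$ is $\pi$, and the loss $\ell$ has values in $[0,1]$. The true and empirical errors are $L(h)=\mathbb E_{x\sim\mu}\ell(h,x)$ and $\hat L(h)=\frac1n\sum_i\ell(h,x_i)$. The Gibbs posterior is $dG_\gamma=Z_\gamma^{-1}e^{-\gamma\hat L}d\pi$. By Lemma 3.1 of MMP,

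$$A(\gamma):=-\ln Z_\gamma=\int_0^\gamma\mathbb E_{G_u}[\hat L]\,du .$$

We write $\beta=bn$ and $A=A(\beta)$. Every probability measure $\nu$ on $\mathcal H$ satisfies

$$\mathrm{KL}(\nu,G_\gamma)=\mathrm{KL}(\nu,\pi)+\gamma\,\mathbb E_\nu[\hat L]-A(\gamma). \tag{2}$$

**Theorem 2.1** (Catoni, 2007, Theorem 1.2.6). *Fix $b,\delta>0$. With probability at least $1-\delta$, all $\nu$ satisfy*

$$\mathbb E_\nu[L]\le Q_b\Big(b\,\mathbb E_\nu[\hat L]+\frac{\mathrm{KL}(\nu,\pi)+\ln(1/\delta)}n\Big).$$

Catoni states this for the 0-1 loss. His proof applies to our losses because $e^{-b\ell}\le1-(1-e^{-b})\ell$. Substituting (2) gives the area bound in the form we use:

$$\mathbb E_\nu[L]\le Q_b\Big(\frac{A+\mathrm{KL}(\nu,G_\beta)+\ln(1/\delta)}n\Big). \tag{3}$$

A *family of samplers* is a measurable family $(\nu_\gamma)_{0\le\gamma\le\beta}$ of data-dependent distributions with $\nu_0=\pi$. Its curve, measured area and total error are

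$$v(\gamma)=\mathbb E_{\nu_\gamma}[\hat L],\qquad \tilde A=\int_0^\beta v(\gamma)\,d\gamma,\qquad D=\int_0^\beta\mathrm{KL}(\nu_\gamma,G_\gamma)\,\frac{d\gamma}\gamma .$$

## 3 Bounds for approximate samplers

Let $H(x,y)=x\ln(x/y)-x+y$, the relative entropy of two Poisson variables with means $x$ and $y$.

**Theorem 3.1.** *(i) Every family of samplers satisfies $H(A,\tilde A)\le D$. In particular,*

$$A\le\tilde A+\sqrt{2\tilde AD}+D/3 .$$

*(ii) Let $\beta=\infty$, suppose $0<A,\tilde A<\infty$, and put $\rho=A/\tilde A$. Then*

$$D=H(A,\tilde A)+\int_0^\infty\mathrm{KL}(\nu_\gamma,G_{\rho\gamma})\,\frac{d\gamma}\gamma .$$

*Proof.* Two applications of (2) give, for any $\gamma'\ge 0$,

$$\mathrm{KL}(\nu_\gamma,G_\gamma)=\mathrm{KL}(\nu_\gamma,G_{\gamma'})+A(\gamma')-A(\gamma)-(\gamma'-\gamma)v(\gamma). \tag{4}$$

Fix $\rho>0$, take $\gamma'=\min(\rho\gamma,\beta)$, and let $\bar A(u)=A(\min(u,\beta))$. Since $v\ge0$,

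$$\mathrm{KL}(\nu_\gamma,G_\gamma)\ge\bar A(\rho\gamma)-\bar A(\gamma)-(\rho-1)\gamma v(\gamma).$$

As in Frullani's integral, a change of variables and $\bar A(0+)=0$ give

$$\int_0^\beta\big(\bar A(\rho\gamma)-\bar A(\gamma)\big)\frac{d\gamma}\gamma=\int_\beta^{\rho\beta}\bar A(\gamma)\frac{d\gamma}\gamma\ge A\ln\rho .$$

The last step is an equality for $\rho\ge1$, and follows from $\bar A\le A$ for $\rho<1$. Hence $D\ge A\ln\rho-(\rho-1)\tilde A$, and the supremum over $\rho$ is $H(A,\tilde A)$.

For the explicit bound, put $\rho=e^\lambda$ with $0<\lambda<3$, use $e^\lambda-1-\lambda\le\lambda^2/(2-2\lambda/3)$, and optimize. For (ii), integrate (4) with $\gamma'=\rho\gamma$. The Frullani integral over $(0,\infty)$ equals $A\ln\rho$. ∎

**Remarks.** 1. By (ii), the family $\nu_\gamma=G_{\rho\gamma}$ gives equality on every problem with finite positive total area. The least costly way to mismeasure the area is thus a constant error in the temperature scale.

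2. Suppose $\mathrm{KL}(\nu_\gamma,G_\gamma)\le\min(\epsilon,\gamma)$ with $\epsilon\le\beta$. The bound by $\gamma$ is automatic for the processes of Section 4.1. Then $D\le\epsilon\ln(e\beta/\epsilon)$, so $\epsilon=o(n)$ gives $A\le\tilde A+o(n)$ when $\beta$ is of order $n$. Lemma 4.4(ii) of MMP gives the error $\beta\sqrt{\epsilon/2}$ and needs $\epsilon=o(1)$. Their part (iii) also scales as $\beta\sqrt\epsilon$ once the square root in the Otto–Villani inequality is restored.

3. On a grid $0=\beta_0<\dots<\beta_K=\beta$, MMP use $\Gamma=\sum_k(\beta_k-\beta_{k-1})v(\beta_{k-1})$. Summing (4) over consecutive points gives $A\le\Gamma+\sum_{k<K}\mathrm{KL}(\nu_{\beta_k},G_{\beta_k})$.

## 4 Bounds for Langevin Monte Carlo without mixing

Let $\mathcal H=\mathbb R^d$ and $\pi=\mathcal N(0,I)$. By LMC we mean either Continuous Langevin Dynamics (CLD),

$$dh_t=-\big(\nabla\hat L(h_t)+h_t/\gamma\big)dt+\sqrt{2/\gamma}\,dB_t,\qquad h_0\sim\pi,$$

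or its Euler discretization with a fixed step size $\eta$, the Unadjusted Langevin Algorithm (ULA). The law at time $t$ is $\nu_{\gamma,t}$. For ULA, $t$ is $\eta$ times the number of steps.

### 4.1 Consequences of the second law

The map $a\mapsto a+(b-a)\ln(1-a/b)$ is an increasing bijection of $[0,b]$. Let $S_b$ be its inverse. Expanding the logarithm shows that $S_b(\tilde a)\le\sqrt{2b\tilde a}$, and that the ratio of the two sides tends to $1$ as $\tilde a/b\to0$.

**Proposition 4.1.** *Suppose each $\nu_\gamma$ is obtained from $\pi$ by a Markov kernel that leaves $G_\gamma$ invariant, as for CLD with any running time. Then, for $0\le\gamma\le\beta$,*

*(i) $\mathrm{KL}(\nu_\gamma,\pi)\le\gamma\,(v(0)-v(\gamma))$ and $\mathrm{KL}(\nu_\gamma,G_\gamma)\le\gamma$;*

*(ii) $A\le\gamma\,(v(0)-v(\gamma))+\beta v(\gamma)$;*

*(iii) $A/n\le S_b(\tilde A/n)$, and in particular $A\le\sqrt{2\beta\tilde A}$.*

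*Proof.* Data processing gives $\mathrm{KL}(\nu_\gamma,G_\gamma)\le\mathrm{KL}(\pi,G_\gamma)=\gamma v(0)-A(\gamma)$. Together with (2), this proves (i). Part (ii) follows from (i), (2) and $\mathrm{KL}(\nu_\gamma,G_\beta)\ge0$.

Since $v(0)\le1$, part (ii) implies $v(\gamma)\ge(A-\gamma)/(\beta-\gamma)$. As $A\le\beta$,

$$\tilde A\ge\int_0^A\frac{A-\gamma}{\beta-\gamma}\,d\gamma=A+(\beta-A)\ln(1-A/\beta).\qquad∎$$

### 4.2 A converse to the second law

A smooth function $\Psi:\mathbb R^2\times\mathbb R\to[0,1]$ with bounded derivatives defines a learning problem for every $n$. The data are uniform on $\{1,\dots,M\}$ with $M=\lceil n^{5/2}\rceil$, and

$$h=(\sqrt n\,z,\,w)\in\mathbb R^2\times\mathbb R^M,\qquad\ell(h,x)=\Psi(z,w_x).$$

With probability at least $1-n^{-1/2}$ the sample has no repetitions. All such samples give the same function $\hat L$, up to a permutation of the coordinates.

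**Definition 4.2.** A *phase* is a pair $(s,\varphi)$, where $s>0$ and $\varphi:\mathbb R\to[0,1]$ is non-increasing. With $\zeta\sim\mathcal N(0,1)$, its true error and free energy are

$$m=\mathbb E\,\varphi(\zeta),\qquad f(c)=s-\ln\mathbb E\,e^{-c\varphi(\zeta)} .$$

A phase describes hypotheses of total prior mass $e^{-ns}$ whose losses at different points are independent copies of $\varphi(\zeta)$. Two cases are used most.

- A *constant phase* has $\varphi\equiv m$ and $f(c)=s+cm$.
- A *memorizing phase* with true error $q$ has $\varphi$ equal to the indicator of a left half-line of Gaussian measure $q$. Then $f(c)=s-\ln(1-q+qe^{-c})$, so $q=Q_b(a)$ gives $f(b)=s+a$.

**Theorem 4.3.** *Let $v_0\in(0,1]$, and let $I_1,\dots,I_K\subset(0,b]$ be disjoint compact intervals or points. Let $(s_k,\varphi_k)$ be phases with*

$$s_k<c\,(v_0-m_k)\qquad\text{for all }c\in I_k. \tag{5}$$

*Put $f_0(c)=v_0c$ and $f_*=\min_{0\le k\le K}f_k$. For every $\epsilon>0$ there are $\Psi$ and $C_0$ such that the following holds for CLD and for ULA with any fixed step size, for all large $n$ and all samples without repetitions. Here $\approx$ denotes equality up to $\epsilon$.*

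*(i) $\mathbb E_\pi[\hat L]\approx v_0$, and $A(cn)/n\approx f_*(c)$ for $0\le c\le b$. If the minimum $f_*(b)$ is attained at a single index $k$, and $k\ge1$, then $\mathbb E_{G_\beta}[L]\approx m_k$.*

*(ii) For $c\in I_k$ and $C_0n\le t\le e^{n/C_0}$, the law $\nu=\nu_{cn,t}$ satisfies*

$$\mathbb E_\nu[\hat L]\approx f_k'(c),\qquad \mathbb E_\nu[L]\approx m_k,$$

$$\mathrm{KL}(\nu,\pi)/n\approx f_k(c)-cf_k'(c),\qquad\mathrm{KL}(\nu,G_{cn})/n\approx f_k(c)-f_*(c).$$

The proof is in Appendix B.

**Remarks.** 1. The Gibbs posterior selects the phase of least free energy, while LMC selects the phase assigned to its temperature. For a constant phase, (5) is the first inequality of Proposition 4.1(i), made strict. No condition links different temperatures.

2. The function $\Psi$ does not depend on $n$, so the Hessian of $\hat L$ has norm $O(1/n)$.

3. By the Holley–Stroock bound, CLD mixes in time $e^{O(n)}$. The upper limit on $t$ is therefore optimal up to the constant.

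## 5 Lower bounds

Let $\nu_\gamma=\nu_{\gamma,t_\gamma}$. We say that LMC *attains* a list of values if, for every $\epsilon>0$, there are $\Psi$ and $C_0$ for which the listed quantities are within $\epsilon$ of these values. This must hold for all large $n$, all samples without repetitions, and all measurable choices of running times $t_\gamma\in[C_0n,e^{n/C_0}]$.

### 5.1 Bounds computed from the area

**Theorem 5.1.** *Let $0<\tilde a<b$ and $a=S_b(\tilde a)$. Then LMC attains*

$$\frac{\tilde A}n=\tilde a,\qquad\frac An=a,\qquad\frac{\mathrm{KL}(\nu_\beta,G_\beta)}n=0,\qquad\mathbb E_{G_\beta}[L]=\mathbb E_{\nu_\beta}[L]=Q_b(a).$$

*Proof.* Take $v_0=1$ and $V(c)=(a-c)_+/(b-c)$. Then $V<1$ and $\int_0^bV=\tilde a$. Choose short disjoint compact intervals $I_1,\dots,I_{K-1}\subset(0,b)$, with left endpoints $c_k$, that cover $[0,b]$ up to small measure. Put $I_K=\{b\}$, and let $\iota>0$ be small.

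For $k<K$, assign to $I_k$ the constant phase with $m_k=V(c_k)$ and $s_k=c_k(1-V(c_k))-\iota$. It satisfies (5), and $f_k(b)=\max(a,c_k)-\iota$.

Assign to $I_K$ the memorizing phase with $s_K=\iota$ and true error $Q_b(a-3\iota)$. It satisfies (5) for small $\iota$, because $Q_b(a)<1$. Its free energy $f_K(b)=a-2\iota$ is the unique minimum.

By Theorem 4.3, $\tilde A/n$ is close to a Riemann sum for $\int V$. The uncovered temperatures contribute at most their measure, since $0\le v\le1$. The other values are read off from the theorem at $c=b$. ∎

For CLD, Proposition 4.1(iii) and (3) give $\mathbb E_{G_\beta}[L]\le Q_b(S_b(\tilde A/n))+o(1)$ with high probability. Conversely, suppose $\Lambda$ is continuous and $\mathbb E_{G_\beta}[L]\le\Lambda(\tilde A/n)+o(1)$ holds with probability at least $1/2$, uniformly over problems. Theorem 5.1 forces $\Lambda\ge Q_b\circ S_b$. **The optimal bound in terms of the measured area is therefore exactly $Q_b\circ S_b$.**

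Since $S_b(\tilde a)/\tilde a\to\infty$ as $\tilde a\to0$, no fixed multiple of $\tilde A$ can replace $A$ in (1).

### 5.2 Bounds computed from the whole curve

**Theorem 5.2.** *Let $0=b_0<b_1<\dots<b_K=b$, let $v_0\in(0,1]$, and let $v_1,\dots,v_K\in[0,v_0)$ be arbitrary. Put*

$$a=\min_{0\le k\le K}\{b_k(v_0-v_k)+bv_k\}.$$

*LMC attains $v(b_kn)=v_k$ for all $k$, together with whichever of the following we choose.*

*(i) $\mathrm{KL}(\nu_\beta,\pi)/n=b(v_0-v_K)$ and $A/n=a$. If $Q_b(a)<v_0$, then also $\mathbb E_{G_\beta}[L]=Q_b(a)$.*

*(ii) $\mathbb E_{\nu_\beta}[L]=q$, for any $q$ such that*

$$\frac{qe^{-b}}{1-q+qe^{-b}}\le v_K\le q<v_0 .$$

*Proof.* (i) Assign to $I_k=\{b_k\}$ the constant phase with $m_k=v_k$ and $s_k=b_k(v_0-v_k)-\iota$. Then $a-\iota\le f_*(b)\le a$. If $Q_b(a)<v_0$, add one point outside the grid, carrying the memorizing phase with $s=\iota$ and true error $Q_b(a-3\iota)$. For small $\iota$ this phase satisfies (5) and is the unique minimizer at $b$. Apply Theorem 4.3.

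(ii) Use the same constant phases for $k<K$. Let $\varphi$ be the indicator in the memorizing phase with true error $q$. Put $\varphi_K=(1-\lambda)q+\lambda\varphi$ and take $s_K$ small. Then $m_K=q$, so (5) holds. As $\lambda$ increases from $0$ to $1$, $f_K'(b)$ moves continuously from $q$ to $qe^{-b}/(1-q+qe^{-b})$. Choose $\lambda$ with $f_K'(b)=v_K$ and apply Theorem 4.3. ∎

**Remarks.** 1. The bounds on $\mathrm{KL}(\nu_\beta,\pi)$ and $A$ in Proposition 4.1(i) and (ii) are thus sharp for every such list of measurements. The first uses only the two endpoints of the curve.

2. Take $\beta=8n$, $v_0=1/2$, any intermediate training errors below $1/2$, and a final training error between $0.0004$ and $0.49$. By (ii), LMC reproduces these measurements, to any accuracy, on a problem where its true error is $0.49$.

3. Restarting from the prior is essential. Suppose instead that $\nu_{\beta_k}$ is obtained from $\nu_{\beta_{k-1}}$ by a kernel preserving $G_{\beta_k}$. Then data processing and (4) give $A+\mathrm{KL}(\nu_\beta,G_\beta)\le\Gamma$, so (3) holds with $\Gamma$ in place of this sum. This is the dissipation inequality of Vaikuntanathan and Jarzynski (2009).

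### 5.3 Bounds for samplers of known accuracy

The stability inequality is also attained by Langevin dynamics itself.

**Theorem 5.3.** *Let $0<\tilde a<a$. Up to errors that vanish as $b\to\infty$, CLD attains*

$$\frac{\tilde A}n=\tilde a,\qquad\frac Dn=H(a,\tilde a),\qquad\frac{\mathrm{KL}(\nu_\beta,G_\beta)}n=v(\beta)=0,\qquad\mathbb E_{\nu_\beta}[L]=1-e^{-a}.$$

*Proof.* Put $v_0=1$, $u=2a/b$ and $c_*=\tilde a/u$. Assign the constant phase with error $u$ to $I_1=[\iota,c_*-\iota]$. Assign the memorizing phase with true error $1-e^{-a}$ to $I_2=[c_*,b]$. Choose $b$ large, then $\iota$ small, and finally $s_1$, $s_2$ and the accuracy in Theorem 4.3 small enough to be negligible below. Up to $s_1$ and $s_2$,

$$f_1(c)=uc,\qquad f_2(c)=a-\ln\big(1+(e^a-1)e^{-c}\big).$$

As $b\to\infty$, we have $f_2\to a$ and $f_2'\to0$ uniformly on $I_2$. In particular $f_2(c_*)>f_1(c_*)$, so concavity gives $f_*=f_1$ on $I_1$. On $I_2$, $f_2(c)-f_*(c)=(a-uc)_++o(1)$.

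By Proposition 4.1(i), the uncovered temperatures contribute at most $2\iota$ to $D/n$. The same is true of $\tilde A/n$. Hence

$$\frac{\tilde A}n=uc_*+f_2(b)-f_2(c_*)+o(1)=\tilde a+o(1),$$

$$\frac Dn=\int_{\tilde a}^a\frac{a-x}x\,dx+o(1)=H(a,\tilde a)+o(1).$$

The remaining values follow from Theorem 4.3(ii) at $c=b$. ∎

Since $Q_b(a)\to1-e^{-a}$, this matches the bound obtained by substituting $H(A,\tilde A)\le D$ in (3).

## 6 Conclusion

The area bound tolerates sampling errors almost as large as the sample size, at a cost given by a Poisson relative entropy. Without a guarantee on sampling, runs started from the prior certify only the area $nS_b(\tilde A/n)$, which is close to $\sqrt{2\beta\tilde A}$ when $\tilde A\ll\beta$. Both limits are attained by the true error of Langevin dynamics.

The lower bounds are asymptotic and use specially designed losses. They do not contradict the experiments of MMP, but they show that an explanation must use more than boundedness, smoothness and a long plateau of the training error. We have not treated minibatch gradients, and we do not claim that the range of $q$ in Theorem 5.2(ii) is maximal.

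## Appendix A. Table of notation

| Notation | Meaning | Section |
|---|---|---|
| $\beta=bn$, $\gamma=cn$ | final and intermediate inverse temperatures | 2, 4 |
| $A$, $\tilde A$ | Gibbs area and measured area | 2 |
| $v$, $D$ | measured curve and total sampling error | 2 |
| $Q_b$, $H$, $S_b$ | functions appearing in the bounds | 1, 3, 4.1 |
| $(s_k,\varphi_k)$, $m_k$, $f_k$ | a phase, its true error and its free energy | 4.2 |
| $z_1$, $z_2$, $w$ | thermometer, valley and memory coordinates | B |

## Appendix B. Proof of Theorem 4.3

### B.1 The loss

Convolving $\varphi_k$ with a narrow Gaussian preserves its monotonicity and range. It changes $m_k$, $f_k$ and $f_k'$ arbitrarily little, uniformly on $[0,b]$, and so preserves the strict inequalities in the hypotheses. We may therefore assume that each $\varphi_k$ is smooth with bounded derivatives.

Choose $r\in(0,b)$ and smooth functions $\chi_k:\mathbb R\to[0,1]$ with disjoint compact supports in $(0,\infty)$, such that $\chi_k=1$ on the $r$-neighborhood of $I_k$. Choose a smooth $\theta:\mathbb R\to[0,1]$ with bounded derivatives, with $|\theta'|\le1$ everywhere and $\theta'=-1$ on $[-\frac14,\frac14]$.

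Constants $C$ depend only on the objects fixed so far. We next choose small numbers $\alpha$, $\xi$ and $\delta$, in this order, and finally take $n$ large. In particular we require

$$\alpha(b+r)\le\tfrac14,\qquad\xi\le\alpha,\qquad\delta\le\min(\xi/4,\alpha r/8),$$

and, using (5),

$$c(1-\alpha)(v_0-m_j-\delta)\ge s_j\qquad\text{for all }j\text{ and }c\in I_j. \tag{6}$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on all fixed parameters. All estimates are uniform in $c$.

Let $J$ be a smooth version of $\min(u,1)$, with $0\le J'\le1$, $J(u)=u$ for $u\le1-\alpha$, and $J(u)=1$ for $u\ge1+\alpha$. Define

$$g_j(z_2)=J\Big(\frac{(z_2+\xi)^2}{2s_j}\Big),\qquad\lambda_j(z)=\chi_j(z_1/\alpha)\,g_j(z_2),$$

$$\Psi(z,w)=\alpha\theta(z_1)+(1-\alpha)\Big[v_0-\sum_{j=1}^K\lambda_j(z)\big(v_0-\varphi_j(w)\big)\Big].$$

At most one $\lambda_j(z)$ is nonzero, so $\Psi$ has values in $[0,1]$. We prove every assertion with error $C\alpha$, which suffices.

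### B.2 The Gibbs posterior

Under the prior, $z\to0$ in probability, and $\lambda_j(0)=0$. This gives the assertion about $\mathbb E_\pi[\hat L]$.

Integrating out $w$ gives

$$Z_{cn}=\frac n{2\pi}\int_{\mathbb R^2}e^{-nU_c(z)}dz,\qquad U_c(z)=\frac{|z|^2}2-\ln\mathbb E\,e^{-c\Psi(z,\zeta)}.$$

The second term of $U_c$ is bounded and Lipschitz, uniformly for $c\le b$. By Laplace's method, $A(cn)/n\to\min U_c$ uniformly, and the $G_\beta$-probability of $\{U_b\le\min U_b+\alpha\}$ tends to one.

Given $z$, choose $j$ such that $\lambda_i(z)=0$ for all $i\ne j$. For small $\xi$,

$$\lambda_js_j\le\min\{s_j,(z_2+\xi)^2/2\}\le z_2^2/2+\alpha .$$

Jensen's inequality gives $\mathbb E e^{-c\lambda_j\varphi_j(\zeta)}\le(\mathbb E e^{-c\varphi_j(\zeta)})^{\lambda_j}$. Hence

$$U_c(z)\ge(1-\lambda_j)f_0(c)+\lambda_jf_j(c)-C\alpha. \tag{7}$$

In the other direction, $U_c(0)\le f_0(c)+C\alpha$. At $z=(\alpha c_j,\sqrt{2s_j(1+\alpha)})$ with $c_j\in I_j$, we have $\lambda_j=1$ and $U_c(z)\le f_j(c)+C\alpha$. Thus $|\min U_c-f_*(c)|\le C\alpha$.

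If $k\ge1$ is the unique minimizing index at $b$, then (7) forces $\lambda_k\ge1-C\alpha$ on $\{U_b\le\min U_b+\alpha\}$. On this set $|\Psi(z,\cdot)-\varphi_k|\le C\alpha$. A fresh point $x$ lies outside the sample with probability $1-n/M$, and then $w_x\sim\mathcal N(0,1)$ under $G_\beta$. This proves (i).

### B.3 Separating the noise

Fix $c\in I_k$, put $\gamma=cn$, and use the time $\tau=t/\gamma$. The step size of ULA becomes $\eta'=\eta/\gamma=O(1/n)$. *Grid times* are the multiples of $\eta'$ for ULA, and all times for CLD. Let $\underline\tau$ be the last grid time not exceeding $\tau$. Interpolating ULA as in Vempala and Wibisono (2019), both processes solve

$$dh_\tau=-\big(h_{\underline\tau}+\gamma\nabla\hat L(h_{\underline\tau})\big)d\tau+\sqrt2\,dB_\tau .$$

Let $h^0=(\sqrt n\,z^0,w^0)$ solve this equation with $\hat L$ replaced by $0$, with the same initial value and Brownian motion. At grid times its coordinates are independent centered Gaussians, with variance $1$ for CLD and variance in $[1,1+\eta']$ for ULA.

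The difference $p=h-h^0$ satisfies $p_0=0$ and $\dot p=-p_{\underline\tau}-\gamma\nabla\hat L(h_{\underline\tau})$. For $\eta'\le1$, each coordinate of $p$ therefore stays in the convex hull of $0$ and the range of the corresponding coordinate of $-\gamma\nabla\hat L$. Since the $\varphi_j$ are non-increasing,

$$0\le w_{x_i}-w^0_{x_i}\le C,\qquad w_x=w_x^0\quad\text{for }x\text{ outside the sample}. \tag{8}$$

Likewise $y=z-z^0$ and $\dot y$ are $O(1)$. We have $\dot y=-y_{\underline\tau}+F(h_{\underline\tau})$, where

$$F_1=-\alpha c\,\theta'(z_1)+\frac{c(1-\alpha)}\alpha\sum_j\chi_j'(z_1/\alpha)\,g_j(z_2)\,e_j,$$

$$F_2=c(1-\alpha)\sum_j\chi_j(z_1/\alpha)\,g_j'(z_2)\,e_j,\qquad e_j=v_0-\frac1n\sum_i\varphi_j(w_{x_i}).$$

Let $\tau_*=e^{n/C_1}$, and let $\mathcal E$ be the event that, at all grid times up to $\tau_*$,

$$|z^0|\le\delta/2\qquad\text{and}\qquad\frac1n\sum_i\varphi_j(w^0_{x_i})\le m_j+\delta\quad\text{for all }j.$$

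For a sufficiently large constant $C_1$, depending on $\delta$, we have $\Pr(\mathcal E^c)=e^{-\Omega(n)}$. Indeed, at one grid time these inequalities fail with probability $e^{-\Omega(n)}$, even with $\delta$ halved, by the Gaussian tail bound and Hoeffding's inequality. For ULA, take a union bound over the $O(n\tau_*)$ steps. For CLD, take it over the multiples of $1/n$. Between two such times, a stationary Ornstein–Uhlenbeck coordinate moves by more than a given constant with probability $e^{-\Omega(n)}$, by the reflection principle. Only $n+2$ coordinates are involved.

On $\mathcal E$, for large $n$, almost every $\tau\le\tau_*$ and $i=1,2$,

$$|z_i-y_i|\le\delta,\qquad|\dot y_i+y_i-F_i|\le\delta,\qquad0<v_0-m_j-\delta\le e_j\le1. \tag{9}$$

Here $y$ is evaluated at $\tau$, while $z$, $F$ and $e_j$ are evaluated at $\underline\tau$. The lower bound on $e_j$ uses (8).

### B.4 The thermometer and the valley

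This part is deterministic and assumes (9).

*Step 1: the valley coordinate starts slowly.* If $y_2\ge-2\delta$, then $z_2+\xi>0$, so $F_2\ge0$ and $\dot y_2\ge-y_2-\delta$. Since $y_2(0)=0$, it follows that $y_2\ge-\delta$ throughout.

Put $Y=y_2+2\xi\ge\xi$. Then $0<z_2+\xi\le Y$, so $F_2\le CY$ and $\dot Y\le CY$. On $[0,T_1]$, where $T_1=\ln(4b/r)$, Gronwall's inequality gives $Y\le C\xi$. Hence $g_j(z_2)\le C\xi^2$ there, for all $j$.

*Step 2: the thermometer settles.* For small $\xi$, the second term of $F_1$ has absolute value at most $\alpha r/8$ on $[0,T_1]$. Thus $|\dot y_1+y_1|\le\alpha(b+r/4)$, which gives $|z_1|\le\alpha(b+r)\le\frac14$. Consequently $\theta'(z_1)=-1$ and $|\dot y_1+y_1-\alpha c|\le\alpha r/4$. Integrating,

$$|y_1(T_1)-\alpha c|\le\alpha ce^{-T_1}+\alpha r/4\le\alpha r/2 .$$

*Step 3: the reading persists.* Whenever $|y_1-\alpha c|\le3\alpha r/4$, we have $|z_1/\alpha-c|<r$. Then $\chi_k=1$, all $\chi_j'$ vanish, and $F_1=\alpha c$. So $|\dot y_1+y_1-\alpha c|\le\delta<\alpha r/2$, and $y_1$ cannot leave the interval $|y_1-\alpha c|\le\alpha r/2$ after time $T_1$.

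*Step 4: the run descends its valley.* Let $R_\pm=\sqrt{2s_k(1\pm\alpha)}$ and $\tau\ge T_1$. If $y_2\le R_--2\xi$, then $g_k'(z_2)=(z_2+\xi)/s_k$. By (6), $F_2\ge z_2+\xi$, and therefore

$$\dot y_2\ge\xi-2\delta\ge\xi/2 .$$

If $y_2\ge R_+$, then $F_2=0$ and $\dot y_2<0$. By Step 1, $y_2(T_1)\le R_+$ for small $\xi$. So $y_2$ enters $[R_--2\xi,R_+]$ within a further time $C/\xi$, and stays there.

There is thus a time $T_2$, independent of $n$, such that on $\mathcal E$, at all grid times in $[T_2,\tau_*]$, we have $\lambda_k(z)\ge1-C\alpha$ and

$$\big|z-(0,\sqrt{2s_k})\big|+\|\Psi(z,\cdot)-\varphi_k\|_\infty+\|\partial_w\Psi(z,\cdot)-\varphi_k'\|_\infty\le C\alpha. \tag{10}$$

By (8) and (10), $|\mathbb E_\nu[L]-m_k|\le C\alpha$ for large $n$.

### B.5 The memory coordinates

Let $W=(w_{x_1},\dots,w_{x_n})$. Let $\Pi$ be the product of $n$ copies of the law with density proportional to $e^{-c\varphi_k(w)-w^2/2}$, and let $P_\tau$ be its Langevin semigroup. We use two published facts.

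- The measure $\Pi$ satisfies a log-Sobolev inequality with constant $e^{-b}$, by Holley and Stroock (1987) and tensorization. By Gross (1975), there is therefore $T_3=T_3(b)$ with $\|P_{T_3}u\|_{L^4(\Pi)}\le\|u\|_{L^2(\Pi)}$ for all $u$.
- Adding an adapted drift $\Delta$ to a diffusion with Lipschitz drift and noise $\sqrt2\,dB$ gives a path law whose relative entropy to the original is at most $\frac14\int\mathbb E|\Delta|^2$. This is Girsanov's bound; see Lehec (2013).

With functions applied coordinatewise,

$$dW=\big(-W-c\varphi_k'(W)+\Delta_\tau\big)d\tau+\sqrt2\,dB,$$

$$\Delta_\tau=W_\tau-W_{\underline\tau}+c\big(\varphi_k'(W_\tau)-\partial_w\Psi(z_{\underline\tau},W_{\underline\tau})\big).$$

By (8), $\mathbb E|W_\tau-W_{\underline\tau}|^2=O(1)$. Hence $\mathbb E|\Delta_\tau|^2\le Cn$ at all times. By (10), $\mathbb E|\Delta_\tau|^2\le C\alpha^2n$ for $T_2+1\le\tau\le\tau_*$.

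Let $N(\tau)$ be the relative entropy of the law of $W_\tau$ to $\Pi$. We have $N(0)\le bn$, and comparison with the stationary diffusion gives $N(\tau)\le Cn(1+\tau)$.

Put $\mathcal I=\int_\tau^{\tau+T_3}\mathbb E|\Delta|^2$, and let $u$ be bounded and measurable. Girsanov's bound, applied conditionally on the past at time $\tau$, and the Donsker–Varadhan inequality give

$$\mathbb E\,u(W_{\tau+T_3})\le\tfrac14\mathcal I+\mathbb E\ln P_{T_3}e^u(W_\tau).$$

Applying Donsker–Varadhan again, followed by hypercontractivity,

$$\mathbb E\ln P_{T_3}e^u(W_\tau)\le\tfrac14N(\tau)+\tfrac14\ln\mathbb E_\Pi\big[(P_{T_3}e^u)^4\big]\le\tfrac14N(\tau)+\tfrac12\ln\mathbb E_\Pi[e^{2u}].$$

Combine these, multiply by two and take the supremum over $u$ to obtain

$$N(\tau+T_3)\le\tfrac12N(\tau)+\tfrac12\mathcal I .$$

Iteration gives a time $T_4\ge T_2+1$, independent of $n$, with $N(\tau)\le C\alpha^2n$ on $[T_4,\tau_*]$.

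The mean of $\varphi_k$ under each factor of $\Pi$ is $f_k'(c)$. Superadditivity of relative entropy and Pinsker's inequality yield

$$\Big|\frac1n\sum_i\mathbb E\,\varphi_k(W_i)-f_k'(c)\Big|\le\sqrt{\frac{N(\tau)}{2n}}\le C\alpha. \tag{11}$$

Together with (10), this gives $|\mathbb E_\nu[\hat L]-f_k'(c)|\le C\alpha$.

### B.6 The relative entropy

Fix a grid time in $[T_4,\tau_*]$. The chain rule splits $\mathrm{KL}(\nu,\pi)$ into three terms.

*Coordinates outside the sample.* These are independent of the others and Gaussian with variance $1+O(1/n)$. They contribute $O(M/n^2)=o(n)$.

*The marginal of $W$.* By the definition of $\Pi$, this contributes

$$N(\tau)-c\sum_i\mathbb E\,\varphi_k(W_i)+n\big(f_k(c)-s_k\big).$$

By (11), this is within $C\alpha n$ of $n\big(f_k(c)-cf_k'(c)-s_k\big)$.

*The conditional law of $X=\sqrt n\,z$ given $W$.* We claim that its contribution lies between $\frac12|\mathbb EX|^2$ and $\frac12\mathbb E|X|^2+O(\ln n)$. The lower bound is Donsker–Varadhan with a linear function.

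For the upper bound, let $\nu'=\nu$ for ULA. For CLD, let $\nu'$ be the law obtained by removing $\hat L$ from the drift during the last $1/n$ units of time. Since $|\gamma\nabla\hat L|^2=O(n)$, Girsanov's bound gives $\mathrm{KL}(\nu,\nu')=O(1)$.

Under $\nu'$, the vector $X$ has a Gaussian summand whose covariance is a multiple of $I$ of order $1/n$. This summand is independent of the pair formed by $W$ and the rest of $X$. The conditional density $\nu'(X\mid W)$ is therefore $O(n)$, and the contribution is at most

$$\mathrm{KL}(\nu,\nu')+\mathbb E_\nu\ln\frac{\nu'(X\mid W)}{(2\pi)^{-1}e^{-|X|^2/2}}\le\tfrac12\mathbb E|X|^2+O(\ln n).$$

Now $z=z^0+y$, with $y=O(1)$ and $\mathbb E|z^0|^2=O(1/n)$, so $\mathcal E^c$ makes a negligible contribution to these moments. By (10), both bounds are within $C\alpha n$ of $ns_k$.

Adding the three terms gives

$$\big|\mathrm{KL}(\nu,\pi)/n-\big(f_k(c)-cf_k'(c)\big)\big|\le C\alpha .$$

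The assertion about $\mathrm{KL}(\nu,G_{cn})$ follows from (2) and part (i). Since $t=cn\tau$, the theorem holds with $C_0=\max(C_1,bT_4)$. ∎
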